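# The Price of the Second Contaminated Dataset in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether robustness to outliers in both datasets of a density ratio problem is harder than robustness to outliers in one. Let $\varepsilon_+\ge\varepsilon_-$ be the two contamination ratios in a log-linear model with $d$ features. Statistically, the second contamination is free, because the minimax bias has order $\varepsilon_+$. Computationally, it has a price. For fixed positive ratios and $n=d^\alpha$ samples, with $m<\alpha<m+1$ for an integer $m\ge1$, we attain the error
$$\varepsilon_++\sqrt{\varepsilon_+\,\varepsilon_-^{1-1/m}}$$
in polynomial time, and we prove statistical query and low-degree lower bounds of the same order. The method is Weighted DRE with a learned weight, and it does not need either ratio. At nearly linear sample size, the error jumps from $\varepsilon_+$ to $\sqrt{\varepsilon_+}$ when $\varepsilon_-$ crosses $d^{-1/2}$, up to logarithmic factors.

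## 1. Introduction

Density ratio estimation (DRE) compares a reference distribution with a target distribution while modeling only their ratio (Sugiyama et al., 2012). Outliers can enter either dataset. Trimmed DRE protects the reference dataset and requires a clean target dataset (Liu et al., 2017). Nagumo & Fujisawa (2024) removed this restriction by putting one weight function into the base measure of both datasets. Their Weighted DRE has *doubly strong robustness*: its bias is small under heavy contamination of both datasets, provided that the weight is negligible on the outliers.

Such a weight is easy to choose for remote outliers. In high dimensions, however, harmful outliers can have the same norm as inliers, so the weight must be learned. This raises a question about the word *doubly*. Is protection of both datasets harder than protection of one? If so, how clean must the cleaner dataset be for the difference to disappear?

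We show that the difference is computational and is governed by a product of the two contamination ratios. Outliers of mass $\varepsilon_+$ and second moment $\eta$ cause a bias of at most $\sqrt{\varepsilon_+\eta}$. A comparison of the two datasets exposes this second moment, unless outliers in the cleaner dataset reproduce it. With about $d^m$ samples, we can bound the moments of order $2m$, and the outliers of the cleaner dataset can then reproduce only $\eta\approx\varepsilon_-^{1-1/m}$. We turn this reasoning into an estimator, Self-Weighted DRE, and we construct outliers for which it is tight.

Section 2 gives the model and its minimax error. Section 3 presents the method, the lower bound, and the related works. Section 4 derives the sharp rates. All proofs of the main statements are in the appendices.

## 2. Density Ratio Estimation

### 2.1. Density Ratio Function

Let $h(x)\in\mathbb R^d$ be a feature transform, and write $z=(1,h(x))\in\mathbb R^{d+1}$. The true densities satisfy
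$$p^*(x)/q^*(x)=\exp\big(b^*+\theta^{*T}h(x)\big),$$
and $q^*$ is unknown. We observe $n\ge d\ge2$ independent points from each of
$$p^\dagger=(1-\varepsilon_p)p^*+\varepsilon_p\delta_p,\qquad q^\dagger=(1-\varepsilon_q)q^*+\varepsilon_q\delta_q,$$
where the distributions $\delta_p,\delta_q$ are arbitrary. Let $\varepsilon_+$ and $\varepsilon_-$ be the larger and the smaller of $\varepsilon_p,\varepsilon_q$. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 2.1.** For a known $K\ge2$ and an integer $m\ge1$, the following hold for both $g=p^*$ and $g=q^*$.

1. $\|\theta^*\|\le K$ and $\varepsilon_+\le1-1/K$.
2. $E_g(v^Tz)^4\le K$ and $E_g(v^Tz)^2\ge1/K$ for every unit vector $v$.
3. The polynomial $K\|v\|^{2m}-E_g(v^Tz)^{2m}$ in $v$ is a sum of squares (SoS).

The symbols $C,c>0$ denote constants that depend only on $K$ and $m$, and on the subgaussian norm when subgaussianity is assumed.

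**Example 2.2.** For $m=1$, condition 3 follows from condition 2, so four moments suffice. If $z$ is subgaussian, condition 3 holds for every $m$ with a dimension-free $K$. Indeed, Diakonikolas et al. (2024a, Theorem 1.6) prove that $(C_0\varsigma\sqrt k)^k\|v\|^k-E(v^TX)^k$ is SoS for every centered $\varsigma$-subgaussian $X$ and even $k$, with $C_0$ universal. We apply this to $z$ multiplied by a random sign.

### 2.2. Discrepancy Measure

We pool the datasets with independent fair coins $y_1,\dots,y_n\in\{0,1\}$. The point $x_i$ is the $i$th reference point if $y_i=1$ and the $i$th target point otherwise. Let $\sigma(t)=1/(1+e^{-t})$. By Bayes' rule, as in case-control studies (Prentice & Pyke, 1979), an inlier satisfies
$$P(y_i=1\mid z_i)=\sigma(\beta^{*T}z_i),\qquad \beta^*=\Big(b^*+\log\frac{1-\varepsilon_p}{1-\varepsilon_q},\ \theta^*\Big).\tag{1}$$
Jensen's inequality gives $-\theta^{*T}E_{p^*}h\le b^*\le-\theta^{*T}E_{q^*}h$. Hence $\|\beta^*\|\le B:=3K^2$.

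Among the weighted Bregman divergences of Nagumo & Fujisawa (2024), we use the binary Kullback-Leibler divergence. Its empirical form is
$$\mathcal L(\beta;w)=\frac1n\sum_{i=1}^n w_i\big\{\log(1+e^{\beta^Tz_i})-y_i\beta^Tz_i\big\}.$$
A weight common to both datasets leaves their ratio unchanged. It can therefore discard a constant fraction of the inliers without creating bias.

### 2.3. Minimax Error

Throughout, let $s=\sqrt{d\log n/n}$.

**Proposition 2.3.** *Under Assumption 2.1 with $m=1$, if $n\ge Cd\log n$, some estimator has error at most $C(\varepsilon_++s)$ with probability at least $1-C/n$. Conversely, if $\varepsilon_+\le1/2$, every estimator has error at least $c(\varepsilon_++\sqrt{d/n})$ with probability at least $1/3$ on some instance with $h(x)=x$ and Gaussian inliers of identity covariance.*

The proof, in Appendix B, uses standard minimum-distance and two-point arguments (Chen et al., 2018; Gao, 2020). The ratio $\varepsilon_-$ does not appear. However, the estimator searches over all halfspaces and is not efficient.

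## 3. Efficient Robust Density Ratio Estimation

### 3.1. Self-Weighted DRE

#### 3.1.1. Formulation

Let $\Lambda=8K^4d$ and $\Gamma=\Lambda$. If $z$ is subgaussian under $p^*$ and $q^*$, we may instead take $\Gamma=\min\{\Lambda,C\sqrt{d\log n}\}$. The weight is learned in two steps.

**Step 1 (without the labels).** Maximize $\sum_iu_i$ over $u\in[0,1]^n$ subject to the following constraints:

- $u_i=0$ if $\|z_i\|^2>\Lambda$.
- $u_i+u_j\le1$ if $i\ne j$ and $|z_i^Tz_j|>\Gamma$.
- $4K\|v\|^{2m}-\frac1n\sum_iu_i(v^Tz_i)^{2m}$ is SoS.

Then replace every $u_i\le1/2$ by zero. This semidefinite program receives only $z_1,\dots,z_n$.

**Step 2 (with the labels).** Let $T=\lceil\Lambda\rceil$ and $M_0=0$, and let $\kappa\in(0,1)$ be the constant of Lemma A.2. For $t=0,\dots,T-1$, compute
$$w_i^{(t)}=u_i\exp(-z_i^TM_tz_i),\qquad \beta_t\in\operatorname*{argmin}_{\|\beta\|\le B}\mathcal L(\beta;w^{(t)}),$$
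$$V_t=\frac1n\sum_iw_i^{(t)}\{y_i-\sigma(\beta_t^Tz_i)\}z_iz_i^T,\qquad M_{t+1}=M_t+\frac{\kappa}{4KT}v_tv_t^T,$$
where $v_t$ is a unit eigenvector with $|v_t^TV_tv_t|=\|V_t\|$.

The estimator $\hat\theta$ consists of the last $d$ coordinates of the iterate $\beta_t$ with the smallest $\|V_t\|$.

The matrix $V_t$ measures how much the weighted second moments of the two datasets disagree under the fitted ratio. The procedure solves $O(d)$ convex problems and eigenproblems, each of polynomial size for fixed $m$. As usual, we state the analysis for exact solutions.

#### 3.1.2. Doubly Strong Robustness

Only outliers inside the ball matter. Let
$$\bar\varepsilon_p=\varepsilon_p\delta_p(\|z\|^2\le\Lambda),\qquad\bar\varepsilon_q=\varepsilon_q\delta_q(\|z\|^2\le\Lambda).$$
Denote their maximum and minimum by $\bar\varepsilon_+\le\varepsilon_+$ and $\bar\varepsilon_-\le\varepsilon_-$. Define
$$\omega(t)=\min\{t^{1-1/m},\,\Gamma t\},\qquad\omega(0)=0.$$

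**Theorem 3.1.** *Under Assumption 2.1, if $n\ge Cd^m\log n$, then with probability at least $1-C/n$,*
$$\|\hat\theta-\theta^*\|\le C\Big(\sqrt{\frac{d\log n}{n}}+\bar\varepsilon_++\sqrt{\bar\varepsilon_+\,\omega(\bar\varepsilon_-)}\Big).$$

Appendix A contains the proof. Remote outliers cause no bias even if they form a majority of both datasets, so the method keeps doubly strong robustness. If one dataset is clean, the choice $m=1$ attains the minimax bias under four moments. The method need not know which dataset is cleaner.

### 3.2. Computational Lower Bound

#### 3.2.1. Formulation

We use two standard models of efficient inference.

A *statistical query* (SQ) algorithm (Kearns, 1998) adaptively chooses a dataset and a function $f$ with values in $[-1,1]$. It receives the mean of $f$ under $p^\dagger$ or $q^\dagger$, up to an adversarial error of $n^{-1/2}$. This tolerance represents $n$ samples.

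A *degree-$D$ test* is a polynomial of total degree at most $D$ in all $2n$ observations (Kunisky et al., 2019).

For $\varepsilon_->0$ and an even integer $D\ge2$, define
$$\eta_*=\varepsilon_-\min\Big\{\varepsilon_-^{-1/m},\ \sqrt{d/D}\,(n\varepsilon_-^2)^{-1/(2m+2)}\Big\}.$$
In particular,
$$\eta_*=\varepsilon_-^{1-1/m}\quad\text{whenever}\quad n\le(d/D)^{m+1}\varepsilon_-^{2/m}.\tag{2}$$

#### 3.2.2. Hardness of Double Contamination

Let $h(x)=x$. The *null instance* is $p^\dagger=q^\dagger=p^*=q^*=N(0,I_d)$, for which $\theta^*=0$.

**Theorem 3.2.** *For every $m\ge1$ there are $C,c,K>0$ with the following property. Suppose that $0<\varepsilon_-\le\varepsilon_+\le1/2$ and $\eta_*\ge C(\varepsilon_++\sqrt{d/n})$. Then there are instances, indexed by unit vectors $v\in\mathbb R^d$, that satisfy Assumption 2.1, have $O(1)$-subgaussian inliers, and have*
$$\theta^*=\tau v,\qquad\tau=c\sqrt{\varepsilon_+\eta_*},$$
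*such that both statements below hold.*

1. *Every SQ algorithm with at most $2^D$ queries has error at least $\tau/2$, with probability at least $1/3$, on one of these instances or on the null instance.*
2. *For uniformly random $v$, every degree-$D$ test $f$ satisfies $|E f-E_{\rm null}f|\le0.1\sqrt{\operatorname{Var}_{\rm null}f}$.*

*For $m=1$, the inliers are two Gaussians with a common covariance matrix.*

The proof is in Appendix C. The algorithm may know both contamination ratios. The condition on $\eta_*$ loses nothing: when it fails, $\sqrt{\varepsilon_+\eta_*}$ is at most a constant times the minimax lower bound in Proposition 2.3.

The construction uses outliers at two scales. A group of mass about $\varepsilon_+$ cancels the difference of the means. A more distant group of mass about $\varepsilon_-$ appears in both datasets with different shapes, and this difference conceals the higher moments of the first group.

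### 3.3. Related Works

Nagumo & Fujisawa (2025) give a finite-sample theory of sparse Weighted DRE with a prescribed weight. Song et al. (2026) study the sensitivity of a Hellinger objective to contamination of one dataset. These works do not address computational limits.

By (1), robust logistic regression also applies to our problem (Diakonikolas et al., 2019a; Prasad et al., 2020). It gives the dimension-free error $O(\sqrt{\varepsilon_+})$ for bounded parameters (Diakonikolas et al., 2022b). For mean estimation, SoS methods give the error $\varepsilon^{1-1/(2m)}$ at contamination ratio $\varepsilon$ (Hopkins & Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2024a). These tools tolerate stronger adversaries, but their rates depend only on the total contamination. Our rate has the same exponent when $\varepsilon_-\asymp\varepsilon_+$. For $m\ge2$, it has smaller order whenever $\varepsilon_-\ll\varepsilon_+\ll1$.

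Additive outliers can only increase second moments. This fact underlies the $O(\varepsilon)$ algorithms for Gaussian inliers (Diakonikolas et al., 2018; 2023). Step 2 uses it with the other dataset in place of a known Gaussian law. Step 1 is a packing program in the spirit of Cheng et al. (2019). Its pairwise constraint is a folklore certificate, recorded by Diakonikolas et al. (2024b), who study the threshold $n\approx\varepsilon^2d^2$ for one-sample problems.

Our lower bound uses the hidden-direction method of Diakonikolas et al. (2017) and a moment argument related to Brennan et al. (2021). One-sample barriers at $\sqrt\varepsilon$ and $\varepsilon^{1-1/k}$ are due to Diakonikolas et al. (2019b; 2022a). The new part is the two-scale construction for unequal ratios under an exact log-linear model.

Diakonikolas et al. (2026) show that clean covariates help robust linear regression statistically but not computationally. A clean dataset in DRE has the opposite effect.

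## 4. Sharp Rates

In this section, the inliers are subgaussian and $K$ is a sufficiently large constant. We say that the *efficient error* has order $\Psi$ if, for all large $d$, Self-Weighted DRE attains $C\Psi$ and no SQ algorithm with polynomially many queries attains $c\Psi$. The constants do not depend on the contamination ratios.

### 4.1. Fixed Contamination Ratios

**Corollary 4.1.** *Fix $0<\varepsilon_-\le\varepsilon_+\le1/2$, and let $n=\lceil d^\alpha\rceil$ with $m<\alpha<m+1$. The efficient error has order*
$$\varepsilon_++\sqrt{\varepsilon_+\varepsilon_-^{1-1/m}}.$$

*Proof.* Theorem 3.1 gives the upper bound because $s\to0$. Take an even $D\sim d^\zeta$, where $\zeta>0$ and $(1-\zeta)(m+1)>\alpha$. Then (2) holds for large $d$. If $\varepsilon_-^{1-1/m}\ge2C\varepsilon_+$, apply Theorem 3.2. Otherwise the rate has order $\varepsilon_+$, and we use the two indistinguishable instances of Appendix B. □

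*Table 1. Order of the error for $\varepsilon_+=\varepsilon$ and $n=d^\alpha$.*

| $\varepsilon_-$ | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | Minimax |
|---|---|---|---|---|
| $0$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| $\varepsilon^2$ | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| $\varepsilon^{3/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{7/8}$ | $\varepsilon$ | $\varepsilon$ |
| $\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{3/4}$ | $\varepsilon^{5/6}$ | $\varepsilon$ |

For $m\ge2$, the efficient error has the minimax order exactly when $\varepsilon_-=O(\varepsilon_+^{m/(m-1)})$. A polynomial imbalance between the datasets therefore removes the gap at some polynomial sample size. Under balanced contamination, no fixed $\alpha$ removes it.

### 4.2. Nearly Linear Sample Size

The first column of Table 1 is discontinuous at $\varepsilon_-=0$. We now locate the jump.

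**Corollary 4.2.** *Fix $\varepsilon_+\in(0,1/2]$ and let $n=\lceil d\log^2d\rceil$. The efficient error has order $\varepsilon_+$ if $\varepsilon_-\le d^{-1/2}/\log d$. It has order $\sqrt{\varepsilon_+}$ if $\varepsilon_-\ge d^{-1/2}\log^4d$.*

*Proof.* Take $m=1$. In the first case, $\omega(\varepsilon_-)\le C\varepsilon_-\sqrt{d\log n}\to0$. In the second case, $\omega\le1$, and (2) holds with an even $D\sim\log^2d$. Conclude as in Corollary 4.1. □

Thus, up to logarithmic factors, $\sqrt d$ outliers among $d$ points are necessary and sufficient to destroy the whole benefit of a clean dataset.

## 5. Conclusions

Double contamination and single contamination have the same minimax bias. For efficient estimators, the second contamination adds $\sqrt{\varepsilon_+\varepsilon_-^{1-1/m}}$, and Weighted DRE attains this rate once its weight is learned.

The lower bounds concern SQ algorithms and low-degree tests, not all polynomial-time algorithms. When $\varepsilon_-$ decays polynomially in $d$, our bounds do not always match in the window $d^{m+1}\varepsilon_-^{2/m}<n<d^{m+1}$. We have neither optimized the constants nor run experiments.

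## A. Proof of Theorem 3.1

Among the pooled points with $\|z_i\|^2\le\Lambda$, let $G$ index the inliers. Let $O_p$ and $O_q$ index the outliers with labels $1$ and $0$, and let $O=O_p\cup O_q$. Write
$$\langle f\rangle=\frac1n\sum_{i\in G}f_i,\qquad\xi_i=y_i-\sigma(\beta^{*T}z_i).$$
By the sample size condition, we may assume that $s$ is below any required constant and that $\Lambda\le n$.

### A.1. Properties of the Inliers

**Lemma A.1.** *With probability at least $1-C/n$, the following hold.*

*(a) $I/(8K^2)\preceq\langle zz^T\rangle\preceq2KI$, and the indicator of $G$ is feasible in Step 1.*

*(b) $\langle\psi\,(v^Tz)^2\rangle\le C(\langle\psi^2\rangle^{1/2}+s)$ for all unit $v$ and all $\psi\in[0,1]^G$.*

*(c) $\|\langle u\,e^{-z^TMz}\,\xi\,zz^T\rangle\|\le Cs$ for all $M\succeq0$ with $\operatorname{tr}M\le1$.*

*Proof.* (a) The vectors $Z_i=z_i1\{i\in G\}$ are i.i.d. Away from zero, their law is dominated by the law of $z$ under $(p^*+q^*)/2$. Hence $\Sigma:=EZZ^T\preceq KI$.

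Markov's inequality gives $P_{q^*}(\|z\|^2>\Lambda)\le1/(4K^3)$. By Cauchy-Schwarz, every unit $v$ satisfies
$$v^T\Sigma v\ge\frac{1-\varepsilon_q}{2}\Big(\frac1K-\frac1{2K}\Big)\ge\frac1{4K^2}.$$
The matrix Bernstein inequality (Tropp, 2012), with norm bound $\Lambda$ and variance bound $K\Lambda$, gives
$$\|\langle zz^T\rangle-\Sigma\|\le Cs.\tag{3}$$
This proves the first claim.

Next, let $\Phi=Z^{\otimes m}$ and $S=E\Phi\Phi^T$. The vector $(S+I)^{-1/2}\Phi$ has squared norm at most $\Lambda^m$ and second moment at most $I$. The matrix Chernoff inequality gives $\langle\Phi\Phi^T\rangle\preceq2S+2I$, except with probability $(d+1)^me^{-n/(3\Lambda^m)}\le1/n$. Evaluating at $v^{\otimes m}$ shows that
$$2E(v^TZ)^{2m}+2\|v\|^{2m}-\langle(v^Tz)^{2m}\rangle$$
is SoS. A mixture of squares is SoS, so the domination above and Assumption 2.1 show that $K\|v\|^{2m}-E(v^TZ)^{2m}$ is SoS. Since $2K+2\le4K$, the SoS constraint holds.

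The pairwise constraint holds trivially if $\Gamma=\Lambda$. In the subgaussian case, conditioning on $Z_j$ gives $P(|Z_i^TZ_j|>C\sqrt{d\log n})\le n^{-3}$, and we take a union bound over pairs.

(b) Let $f_v=\min\{(v^TZ)^2,1/s\}$. This variable is at most $1/s$ and has second moment at most $K$. Its square is at most $1/s^2$ and has second moment at most $K/s^2$.

Apply Bernstein's inequality with failure probability $e^{-Cd\log n}=e^{-Cns^2}$ on an $n^{-3}$-net of the sphere. The two functions are $2\Lambda$-Lipschitz and $4\Lambda^2$-Lipschitz in $v$. Thus, for all unit $v$,
$$|\langle f_v\rangle-Ef_v|\le Cs,\qquad\langle f_v^2\rangle\le C.\tag{4}$$
Also $E[(v^TZ)^2-f_v]\le sE(v^TZ)^4\le Ks$. Together with (3) and (4), this gives
$$\langle(v^Tz)^2-f_v\rangle\le Cs.\tag{5}$$
Claim (b) follows from (5) and $\langle\psi f_v\rangle\le\langle\psi^2\rangle^{1/2}\langle f_v^2\rangle^{1/2}$.

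(c) Condition on all $z_i$ and on which points are outliers, and suppose that (a), (4) and (5) hold. Step 1 does not see the labels, so $u$ is now fixed. By (1), the variables $\xi_i$ for $i\in G$ are independent, centered and bounded by one.

For fixed $g\in\mathbb R^{d+1}$ and unit $v$, Hoeffding's inequality and (4) give
$$P\big(|\langle u\,\xi\cos(g^Tz)f_v\rangle|>t\big)\le2e^{-cnt^2}.$$
The expression is $C\Lambda^{3/2}$-Lipschitz in $(g,v)$. The set $\{\|g\|\le n,\ \|v\|=1\}$ has an $n^{-3}$-net with at most $e^{Cd\log n}$ points. Hence, with probability at least $1-1/n$, the expression is at most $Cs$ on this whole set.

Finally, $e^{-z^TMz}=E\cos(g^Tz)$ for $g\sim N(0,2M)$, and $P(\|g\|>n)\le2/n^2$. Average over $g$, and use (5) to replace $f_v$ by $(v^Tz)^2$. □

**Lemma A.2.** *There are constants $\kappa\in(0,1)$ and $c>0$ such that the following holds on the event of Lemma A.1. Let $w\in[0,1]^n$ satisfy $\langle1-w\rangle\le\kappa$. Let $\beta=\beta^*+\Delta\bar v$ with $\|\beta\|\le B$, $\|\bar v\|=1$ and $\Delta\ge0$. Then*
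$$\big\langle w\,|\sigma(\beta^Tz)-\sigma(\beta^{*T}z)|\min\{1,|\bar v^Tz|\}\big\rangle\ge c\Delta.$$

*Proof.* For $H\ge1$, let $J$ indicate that $|\beta^Tz|$, $|\beta^{*T}z|$ and $|\bar v^Tz|$ are all at most $H$. By (a), $\langle1-J\rangle\le6KB^2/H^2$. Applying (b) to $\psi=1-wJ$ gives
$$\langle wJ(\bar v^Tz)^2\rangle\ge\frac1{8K^2}-C\Big(\sqrt{\kappa+6KB^2/H^2}+s\Big).$$
Choose $H$ large and $\kappa$ small, so that the right side is at least $1/(16K^2)$. When $J=1$, the summand in the lemma is at least $w\,\sigma'(H)\Delta(\bar v^Tz)^2/H$. □

### A.2. Analysis of the Learned Weight

We work on the event of Lemma A.1. Let $a_+$ and $a_-$ be the maximum and minimum of $|O_p|/n$ and $|O_q|/n$. We first prove
$$\|\hat\theta-\theta^*\|\le C\big(s+a_++\sqrt{a_+\omega(a_-)}\big).\tag{6}$$
The error never exceeds $2B$, so we may assume $a_+\le\kappa/8$.

**The inliers keep enough weight.** Feasibility of $G$ gives $\sum_iu_i\ge|G|$ before rounding, and hence $\sum_{i\in G}(1-u_i)\le|O|$. Rounding at most doubles this loss. Since $\operatorname{tr}M_t\le\kappa/(4K)$,
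$$\langle1-w^{(t)}\rangle\le\langle1-u\rangle+\langle z^TM_tz\rangle\le4a_++\kappa/2\le\kappa.$$
Thus Lemmas A.1(c) and A.2 apply at every iteration.

**The cleaner dataset supplies little second moment.** Fix an iteration and omit $t$. Let $e_i=y_i-\sigma(\beta^Tz_i)$ and
$$S_p=\frac1n\sum_{i\in O_p}w_i|e_i|z_iz_i^T,\qquad S_q=\frac1n\sum_{i\in O_q}w_i|e_i|z_iz_i^T.$$
The label determines the sign of $e_i$. Therefore
$$V=\langle w\,e\,zz^T\rangle+S_p-S_q.\tag{7}$$

Let $O'$ be the smaller of the two outlier sets. By Hölder's inequality and the SoS constraint,
$$\Big\|\frac1n\sum_{i\in O'}u_iz_iz_i^T\Big\|\le(4K)^{1/m}a_-^{1-1/m}.$$
After rounding, distinct points with positive weights satisfy $|z_i^Tz_j|\le\Gamma$. Gershgorin's theorem for their Gram matrix bounds the same norm by $\Lambda/n+\Gamma a_-$. Since $w_i|e_i|\le u_i$, we obtain
$$\min\{\|S_p\|,\|S_q\|\}\le\eta:=C\{\omega(a_-)+s\},\tag{8}$$
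where we take $C\ge1$.

**A small residual matrix implies a small error.** Write $\beta=\beta^*+\Delta\bar v$ and $\psi=|\sigma(\beta^Tz)-\sigma(\beta^{*T}z)|$. Then $\langle\psi^2\rangle\le C\Delta^2$. Parts (b) and (c) of Lemma A.1 give
$$\|\langle w\,e\,zz^T\rangle\|\le C(\Delta+s).\tag{9}$$
By (7), (8) and (9), both $\|S_p\|$ and $\|S_q\|$ are at most $\|V\|+C(\Delta+\eta)$.

The optimality of $\beta$ on a ball containing $\beta^*$ gives $\sum_iw_ie_i\bar v^Tz_i\ge0$ when $\Delta>0$. Separate the inliers from the outliers. Lemma A.2 and Cauchy-Schwarz then give
$$c\Delta\le\langle w\,\xi\,\bar v^Tz\rangle+\sqrt{a_+\|S_p\|}+\sqrt{a_+\|S_q\|}.$$
The first coordinate of $z$ is $1$, so Lemma A.1(c) bounds the first term by $Cs$. Absorbing the term $C\sqrt{a_+\Delta}$ by the arithmetic-geometric mean inequality, we obtain
$$\Delta\le C\big(s+a_++\sqrt{a_+(\|V\|+\eta)}\big).\tag{10}$$

**Some residual matrix is small.** Let $\mathcal E=a_++\eta$. Suppose that $\|V_t\|>L\mathcal E$ for every $t$, where $L$ is a large constant. By (10), $\Delta+s\le C\|V_t\|/\sqrt L$. For large $L$, (9) then bounds the inlier term of (7) by $\|V_t\|/2$. Consequently,
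$$\frac1n\sum_{i\in O}w_i^{(t)}(v_t^Tz_i)^2\ge v_t^T(S_p+S_q)v_t\ge L\mathcal E/2.$$
On $O$ we have $(v_t^Tz_i)^2\le\Lambda\le T$. Because $1-e^{-r}\ge r/2$ on $[0,1]$, each update reduces the outlier mass $\frac1n\sum_{i\in O}w_i^{(t)}$ by at least $\kappa L\mathcal E/(16KT)$. If $L>32K/\kappa$, the $T$ updates remove more than $2a_+$. This is impossible, because the initial mass is at most $2a_+$.

Hence the selected iterate has $\|V\|\le L\mathcal E$, and (10) gives (6).

**From counts to contamination ratios.** The counts $|O_p|$ and $|O_q|$ are binomial with means $n\bar\varepsilon_p/2$ and $n\bar\varepsilon_q/2$. With probability at least $1-2/n$, we therefore have $a_\pm\le\bar\varepsilon_\pm+C\log n/n$. The function $\omega$ is nondecreasing and concave, and it vanishes at zero. Since $\Gamma\le\Lambda$, it follows that $\omega(a_-)\le\omega(\bar\varepsilon_-)+Cs^2$. Substituting into (6) and using $\omega(\bar\varepsilon_-)\le1$ proves the theorem. □

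## B. Proof of Proposition 2.3

Set $\operatorname{sgn}(0)=1$, and let $\tilde\beta$ minimize, over $\|\beta\|\le B$,
$$Q(\beta)=\sup_{\|v\|=1}\Big|\frac1n\sum_{i\in G\cup O}\{y_i-\sigma(\beta^Tz_i)\}\operatorname{sgn}(v^Tz_i)\Big|.$$
The set $G\cup O=\{i:\|z_i\|^2\le\Lambda\}$ is observable. By Sauer's lemma, there are at most $(n+1)^{d+1}$ sign patterns. Conditioning as in Lemma A.1(c) and applying Hoeffding's inequality gives
$$Q(\beta^*)\le|O|/n+Cs\le C(\varepsilon_++s)$$
with probability at least $1-C/n$. Taking $v$ parallel to $\tilde\beta-\beta^*$, we obtain
$$\langle|\sigma(\tilde\beta^Tz)-\sigma(\beta^{*T}z)|\rangle\le Q(\tilde\beta)+Q(\beta^*)\le2Q(\beta^*).$$
Lemma A.2 with $w=1$ proves the upper bound.

For the lower bound, assume by symmetry that $\varepsilon_p=\varepsilon_+$. Take $q^\dagger=q^*=N(0,I)$ and $p^*=N(\theta^*,I)$ with $\|\theta^*\|\le1$. The term $\sqrt{d/n}$ is the classical bound for a Gaussian mean.

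Let $p_0$ and $p_1$ correspond to $\theta^*=0$ and to a vector of length $\varepsilon_+$. Their total variation distance is at most $\varepsilon_+$, so $(1-\varepsilon_+)\max\{p_0,p_1\}$ has mass at most one. Any density above this function is a valid $p^\dagger$ for both parameters. Hence the error is at least $\varepsilon_+/2$, with probability at least $1/2$, for one of them. □

## C. Proof of Theorem 3.2

In this appendix, constants depend only on $m$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. For a function $f$ on $\mathbb R$, define
$$H_j(f)=\int\mathrm{He}_j\,f,\qquad\|f\|_*^2=\int\frac{f^2}{\varphi}=\sum_{j\ge0}\frac{H_j(f)^2}{j!},\qquad F_f(\rho)=\sum_{j\ge1}\frac{H_j(f)^2}{j!}\rho^j.$$
We use the identity $H_j(U*\varphi)=\int t^j\,dU(t)$ for compactly supported $U$.

### C.1. Outliers at Two Scales

**Lemma C.1.** *There are $c_0,C>0$ with the following property. Let $0<\lambda\le\mu\le1/4$, $R>0$ and $\eta=\lambda R^2$. Suppose that*
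$$\lambda R^{2m}\le c_0,\qquad\mu\le c_0\eta,$$
*and set $\tau=c_0\sqrt{\mu\eta}$. Then there are densities $\pi,A_p,A_q$ on $\mathbb R$ such that, with $\pi_\tau(t)\propto e^{\tau t}\pi(t)$, the following hold.*

*(a) $\pi$ is even, $\pi\le2\varphi$, and $\pi\ge\varphi/2$ on $[-1,1]$. For $m=1$, $\pi$ is Gaussian.*

*(b) $A_p\ge(1-\lambda-\mu)\pi_\tau$ and $A_q\ge(1-\lambda)\pi$.*

*(c) $|F_A(\rho)|\le C\lambda^2(R^2|\rho|)^{2m+2}e^{R^2|\rho|}$ for $A\in\{A_p,A_q\}$ and $|\rho|\le1$.*

*Proof.* We have $R^2\ge\eta/\mu\ge1$, and hence $\tau\le c_0\eta\le\lambda R^{2m}\le c_0$. Let $U$ be uniform on $[-R,R]$, with moments $U_j$.

**The target dataset.** We choose a density $\pi$ with
$$(1-\lambda)H_j(\pi)=-\lambda U_j,\qquad1\le j\le2m+1.\tag{11}$$
The right side vanishes for odd $j$. For even $j$, its absolute value is at most $\lambda R^{2m}$.

For $m=1$, take $\pi=N(0,1-\gamma)$ with $\gamma=\eta/\{3(1-\lambda)\}$. Then $\|\pi-\varphi\|_*^2=(1-\gamma^2)^{-1/2}-1$.

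For $m\ge2$, take $\pi=\varphi+f1_{[-1,1]}$, where $f$ is a polynomial of degree at most $2m+1$. The map $f\mapsto(\int_{-1}^1f\,\mathrm{He}_j)_{j=0}^{2m+1}$ is a fixed linear isomorphism. Hence (11) and $\int_{-1}^1f=0$ have a unique solution. It is even, and $|f|\le C\lambda R^{2m}$ on $[-1,1]$.

In both cases, (a) holds for small $c_0$, and $\|\pi-\varphi\|_*\le C\lambda R^{2m}$. Set
$$A_q=(1-\lambda)\pi+\lambda\,U*\varphi.$$
By (11), $H_j(A_q)=0$ for $1\le j\le2m+1$.

**The reference dataset.** By (a), the normalizing constant of $\pi_\tau$ lies in $[1,1+C\tau]$. Therefore $|\pi_\tau-\pi|\le C\tau e^{2|t|}\varphi$, and $\|\pi_\tau-\pi\|_*\le C\tau$. For $1\le j\le2m+1$, let
$$\gamma_j=(1-\lambda-\mu)H_j(\pi_\tau)-(1-\lambda)H_j(\pi).$$
Then $|\gamma_j|\le C(\tau+\mu)\le Cc_0\eta$. Because $H_1(\pi)=0$, we also have $|\gamma_1|\le C\tau$.

The first group of outliers is centered at $b=-\gamma_1/\mu$. It satisfies $\mu b^2\le Cc_0^2\eta$. Since $\lambda\le\mu$, this implies $|b|\le R$ for small $c_0$, and thus
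$$\mu|b|^j\le Cc_0^2\lambda R^j\qquad\text{for all }j\ge2.\tag{12}$$

To shape the second group, put $g_0=g_1=0$ and
$$g_j=-\frac{\gamma_j+\mu b^j}{\lambda R^j},\qquad2\le j\le2m+1.$$
All these numbers are at most $Cc_0$ in absolute value. Let $g$ be the polynomial of degree at most $2m+1$ with $\frac12\int_{-1}^1g(t)t^jdt=g_j$. For small $c_0$, we have $|g|\le1$ on $[-1,1]$. Hence $\{1+g(t/R)\}/(2R)$ is the density of a distribution $U'$ on $[-R,R]$. Set
$$A_p=(1-\lambda-\mu)\pi_\tau+\mu\,\varphi(\cdot-b)+\lambda\,U'*\varphi.$$
Then (b) holds. By (11),
$$H_j(A_p)=\gamma_j+\mu b^j+\lambda R^jg_j=0,\qquad1\le j\le2m+1.$$

**The remaining coefficients.** Only indices $j\ge2m+2$ contribute to $F_A$. Both $\pi$ and $\pi_\tau$ are within $C\lambda R^{2m}$ of $\varphi$ in $\|\cdot\|_*$. The outlier components contribute at most $2\lambda R^j$ to $|H_j(A)|$, by (12). Therefore
$$|F_A(\rho)|\le C\lambda^2R^{4m}|\rho|^{2m+2}+8\lambda^2\sum_{j\ge2m+2}\frac{(R^2|\rho|)^j}{j!},$$
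which gives (c). □

### C.2. Hiding the Direction

**The instances.** By symmetry, assume $\varepsilon_p=\varepsilon_+$. If $n\varepsilon_-^2<1$, the definition of $\eta_*$ gives $\eta_*<\sqrt{d/n}$. The hypothesis of the theorem therefore implies $n\varepsilon_-^2\ge1$.

For a small constant $c_1\le c_0$, set
$$\lambda=\varepsilon_-/2,\qquad\mu=\varepsilon_+/2,\qquad R^2=c_1\eta_*/\varepsilon_-.$$
Then $\lambda R^{2m}\le c_0$. Also $\mu\le c_0\lambda R^2$ if the constant in the hypothesis is at least $1/(c_0c_1)$. So Lemma C.1 applies, with $\tau=\frac12c_0\sqrt{c_1\varepsilon_+\eta_*}$. The definition of $\eta_*$ further gives
$$R^4D\le d,\qquad n\lambda^2(R^4D/d)^{m+1}\le c_1^{2m+2}.\tag{13}$$

For a density $A$ and a unit vector $v$, let $A^v$ have law $A$ along $v$ and an independent standard normal law on $v^\perp$. The instance is
$$p^*=\pi_\tau^v,\qquad q^*=\pi^v,\qquad p^\dagger=A_p^v,\qquad q^\dagger=A_q^v.$$
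Its parameter is $\theta^*=\tau v$. Lemma C.1(b) gives the required contamination ratios.

We have $\pi\le2\varphi$ and $\pi_\tau\le4\varphi(\cdot-\tau)$, and both densities are bounded below on $[-1,1]$. Hence the inliers are $O(1)$-subgaussian, with bounded means and covariance at least $cI$. Assumption 2.1 follows from Example 2.2.

Fix $A\in\{A_p,A_q\}$, and let $L_v$ be the density of $A^v$ relative to $N(0,I)$. Under $N(0,I)$,
$$E[\mathrm{He}_i(v^Tx)\mathrm{He}_j(v'^Tx)]=1\{i=j\}\,j!\,(v^Tv')^j,$$
and consequently
$$E[(L_v-1)(L_{v'}-1)]=F_A(v^Tv').\tag{14}$$
For independent uniform $v,v'$, the overlap $\rho=v^Tv'$ is symmetric, and its even moments are at most those of $N(0,1/d)$. Thus $0\le E\rho^j\le(j/d)^{j/2}$ and $Ee^{t|\rho|}\le2e^{t^2/(2d)}$.

**Statistical queries.** Let $|f|\le1$. Cauchy-Schwarz in the $D$-fold product space, together with (14), gives
$$E_v\big(E_{A^v}f-E_{\rm null}f\big)^D\le\big\|E_v(L_v-1)^{\otimes D}\big\|_{L^2}=\big(EF_A(\rho)^D\big)^{1/2}.$$
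By Lemma C.1(c), Cauchy-Schwarz and (13),
$$\begin{aligned}EF_A(\rho)^D&\le(C\lambda^2R^{4m+4})^D\big(E\rho^{(4m+4)D}\big)^{1/2}\big(Ee^{2DR^2|\rho|}\big)^{1/2}\\&\le\big\{C\lambda^2(R^4D/d)^{m+1}\big\}^D\le(100n)^{-D}\end{aligned}$$
for small $c_1$. By Markov's inequality, the null mean of $f$ is a valid answer for all but a $10^{-D}$ fraction of the directions.

Run the algorithm with the exact null answers, and call its output $\theta_0$. For each value of its random seed, all its answers remain valid for at least a $1-5^{-D}\ge24/25$ fraction of the directions.

If $P(\|\theta_0\|\ge\tau/2)\ge1/3$, the algorithm fails on the null instance. Otherwise, let the oracle return the null answer whenever it is valid. By averaging, there is a direction for which the output has norm below $\tau/2$ with probability at least $(2/3)(24/25)>1/3$. This proves statement 1.

**Low-degree tests.** Let $\bar L$ be the likelihood ratio of all $2n$ observations, averaged over $v$. Let $\bar L^{\le D}$ be its projection onto polynomials of degree at most $D$. By Hermite orthogonality, $\|\bar L^{\le D}\|_{L^2}^2$ is the expectation of the power series
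$$\{1+F_{A_p}(\rho)\}^n\{1+F_{A_q}(\rho)\}^n$$
truncated at degree $D$. Its coefficients are nonnegative, and $E\rho^j\le(D/d)^{j/2}$ for $j\le D$. Lemma C.1(c) and (13) now give
$$\|\bar L^{\le D}\|_{L^2}^2\le\exp\Big(nF_{A_p}\big(\sqrt{D/d}\big)+nF_{A_q}\big(\sqrt{D/d}\big)\Big)\le\exp(Cc_1^{2m+2})\le1.01$$
for small $c_1$. Hence $\|\bar L^{\le D}-1\|_{L^2}\le0.1$, and statement 2 follows from Cauchy-Schwarz. □
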